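# A short proof of the CLT in high-dimensional Bayesian linear regression with low SNR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee, Deb and Mukherjee proved central limit theorems for one-dimensional projections of the posterior, and of the posterior mean, in linear regression with a product prior and bounded signal-to-noise ratio. Their argument rests on Berry–Esseen bounds for random field Ising models and on first and second order Poincaré inequalities. We give a short proof that needs none of these tools. The Mean-Field equation is a fixed point equation for a contraction, and we show that both the posterior mean and an explicit vector nearly solve it. The two are therefore close, and all the limit laws follow. The proof covers the white noise design, the misspecified Bayesian model and the coverage of credible intervals, under somewhat weaker hypotheses than the original ones.

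## 1. Introduction

Suppose that a response $y\in\mathbb R^n$ is modelled in terms of an $n\times p$ design $X$ by
$$y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2I),\qquad \beta_1,\dots,\beta_p\overset{\rm i.i.d.}{\sim}\mu .$$
Here $\sigma^2$ is known and $\mu$ is a nondegenerate prior on $[-1,1]$. With $\Sigma:=\sigma^{-2}X^\top X$ and $c:=\sigma^{-2}X^\top y$, the posterior is
$$\nu_{y,X}(d\beta)\propto\exp\Big(-\tfrac12\beta^\top\Sigma\beta+c^\top\beta\Big)\,\mu^{\otimes p}(d\beta).$$
When $\|\Sigma\|$ stays bounded as $p\to\infty$, the posterior does not contract, and the prior survives in the limit.

In this low signal-to-noise ratio (SNR) regime, Mukherjee and Sen (2022) gave conditions under which the Mean-Field approximation is correct to leading order. Lee, Deb and Mukherjee (2025b), cited below as [LDM], went on to fluctuations. For a deterministic unit vector $q$ with $\|q\|_\infty\to0$, they found Gaussian limits for

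1. the statistic $q^\top\beta$ under the posterior, and
2. the Bayes estimator $\delta(y,X):=\mathbb E_{\nu_{y,X}}[q^\top\beta]$ under the law of the data.

Lee and Deb (2026) build on these results in an empirical Bayes setting. Sáenz and Sur (2026) study posterior marginals in a different regime, where the naive Mean-Field approximation fails.

The proof in [LDM], which is the only one we know, has two layers. The first is a companion paper (Lee, Deb and Mukherjee, 2025a). It supplies Berry–Esseen bounds obtained by Stein's method, moment bounds for local fields, and a Chevet-type bound on an $\ell_4$ operator norm. The second layer estimates the four error terms of the Berry–Esseen bounds in each of two models, and treats $\delta(y,X)$ with the second order Poincaré inequality of Chatterjee (2009). It also uses the Gaussian Poincaré inequality and a generalized Efron–Stein inequality.

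### 1.1. Main Contributions

We replace both layers by one elementary argument. No result of either paper is used.

- Proposition 2.1 shows that, for every external field, the mean of the Gibbs measure is close to any approximate solution of the Mean-Field equation. Its proof takes about half a page, and it is the only estimate on the posterior that we need.
- Theorem 3.1 recovers [LDM, Theorem 3.1] on the white noise design. A second moment bound on the true coefficients replaces the fourth moment bound.
- Theorem 3.2 recovers [LDM, Theorem 3.4] on the misspecified Bayesian model. The spectral norm replaces the $\ell_4$ operator norm, and the additional hypotheses in parts (a)(ii) and (b) of that theorem are removed.
- Theorem 4.1 recovers the coverage result [LDM, Theorem 4.1].

The outside inputs are three textbook results, stated in Appendix A.1. Section 5 describes the argument and the earlier ideas that it uses.

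### 1.2. Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_r$ for the $\ell_r$ norm of a vector, and $e_i$ for the coordinate vectors. Limits are taken as $p\to\infty$, and $\lesssim$ hides constants that do not depend on $n$ or $p$.

As in the proofs of [LDM], conditional limits hold in probability. Thus $U\mid\mathcal F\xrightarrow{d}\mathcal N(0,s^2)$ means that the bounded-Lipschitz distance from the conditional law of $U$ to $\mathcal N(0,s^2)$ is $o_P(1)$. By Markov's inequality, a variable that is $o_P(1)$ also tends to zero conditionally in this sense, so it may be added to $U$ without changing the limit.

## 2. Setup and preliminary results

Write $\Sigma=D-A$, where $D=\mathrm{Diag}(d_1,\dots,d_p)$ and $A$ has zero diagonal. Let $d_0>0$ be the reference value of the $d_i$ specified below. For $0\le i\le p$, let $\mu_i(ds)\propto e^{-d_is^2/2}\mu(ds)$ be a probability measure. For $h\in\mathbb R^p$, define
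$$\nu_h(d\beta)\propto\exp\Big(\tfrac12\beta^\top A\beta+h^\top\beta\Big)\prod_{i=1}^p\mu_i(d\beta_i),\qquad m(h):=\mathbb E_{\nu_h}[\beta].$$
Then $\nu_{y,X}=\nu_c$ and $\delta(y,X)=q^\top m(c)$.

### 2.1. Design matrix assumptions

Put $\alpha_p:=\max_i\sum_jA_{ij}^2$ and $\eta_p:=\sqrt p\,\alpha_p$.

**Assumption 2.1 (high temperature).** $\|A\|\le\rho$ for a constant $\rho<1$.

**Assumption 2.2 (strong Mean-Field).** $\eta_p\to0$.

**Assumption 2.3 (homogeneous design).** The $d_i$ are bounded below by a positive constant, and $\sum_{i=1}^p(d_i-d_0)^2=O(1)$.

The last two assumptions are those of [LDM]. In place of the first, they require $\|Ax\|_4\le\rho\|x\|_4$ for all $x$. Taking $x$ to be an eigenvector shows that their condition implies ours.

### 2.2. Mean-Field variational approximation

Let $\psi_i(\theta):=\log\int e^{\theta s}\mu_i(ds)$. Its derivatives are cumulants of a nondegenerate law on $[-1,1]$, so $|\psi_i'|\le1$, $0<\psi_i''\le1$ and $|\psi_i'''|\le2$. Set $\Psi'(h):=(\psi_i'(h_i))_{i=1}^p$ and $\Psi''(h):=\mathrm{Diag}(\psi_i''(h_i))_{i=1}^p$. Taylor's formula in each coordinate gives
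$$\|\Psi'(h+x)-\Psi'(h)\|\le\|x\|,\qquad \|\Psi'(h+x)-\Psi'(h)-\Psi''(h)x\|\le\|x\|_4^2.\tag{2.1}$$

The Mean-Field approximation is the product measure $Q$ that minimizes $\mathrm{KL}(Q\,|\,\nu_c)$. A minimizer exists by weak compactness and lower semicontinuity. Let $u$ be its mean. Optimizing one factor at a time shows that the $i$th factor is the exponential tilt of $\mu_i$ by $c_i+(Au)_i$. Hence
$$u=\Psi'(c+Au).\tag{2.2}$$
Under Assumption 2.1 the right side is a contraction in $u$, so (2.2) determines $u$.

### 2.3. Moment bounds with Mean-Field centering

**Proposition 2.1.** *Suppose that $\|A\|\le\rho<1$ and $\eta_p\le(1-\rho)^{3/2}/12$. Then, for all $h,x\in\mathbb R^p$,*
$$\|\mathrm{Cov}_{\nu_h}(\beta)\|\le\frac2{1-\rho},\qquad \|m(h)-x\|\le\frac{\|x-\Psi'(h+Ax)\|}{1-\rho}+\frac{8\eta_p}{(1-\rho)^2}.$$

The choice $h=c$, $x=u$ gives $|\delta(y,X)-q^\top u|\lesssim\eta_p$. Under their $\ell_4$ condition, this special case is [LDM, Proposition 2.4].

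### 2.4. Data generating assumption

From now on the data satisfy $y=X\beta^\star+\varepsilon^\star$. Here $\varepsilon^\star\sim\mathcal N(0,\sigma^2I)$, and $X,\beta^\star,\varepsilon^\star$ are independent. The vector $\beta^\star\in\mathbb R^p$ may be deterministic, and it need not be related to $\mu$. The symbol $\beta$ denotes a posterior sample.

## 3. Main result: limit laws for the projection and its posterior mean

Let $W\sim\mathcal N(0,d_0)$ be independent of $\beta^\star$, and put $\upsilon_p:=\sum_iq_i^2\psi_i''(c_i)$. Throughout, $\|q\|=1$ and $\|q\|_\infty\to0$.

### 3.1. White noise design

**Theorem 3.1.** *Let the entries of $\sqrt n\,X$ be i.i.d. from a fixed sub-Gaussian law with mean $0$ and variance $1$. Let $p=o(n^{2/3})$ and $d_0=\sigma^{-2}$. Suppose that $\|\beta^\star\|^2=O_P(p)$ and that*
$$\sum_iq_i^2\,\mathbb E[\psi_0''(d_0\beta_i^\star+W)\mid\beta_i^\star]\xrightarrow{P}\upsilon$$
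*for a constant $\upsilon>0$.*

*(a) We have $\upsilon_p\xrightarrow{P}\upsilon$, and*
$$q^\top(\beta-u)\mid y,X\xrightarrow{d}\mathcal N(0,\upsilon),\qquad q^\top(\beta-\Psi'(c))\mid y,X\xrightarrow{d}\mathcal N(0,\upsilon).$$

*(b) If also $\sum_iq_i^2\,\mathrm{Var}(\psi_0'(d_0\beta_i^\star+W)\mid\beta_i^\star)\xrightarrow{P}\varsigma^2$ for a constant $\varsigma^2>0$, then*
$$\Big(\delta(y,X)-\sum_iq_i\,\mathbb E[\psi_0'(d_0\beta_i^\star+W)\mid\beta_i^\star]\Big)\;\Big|\;X,\beta^\star\xrightarrow{d}\mathcal N(0,\varsigma^2).$$

The hypothesis $\sum_i(\beta_i^\star)^4=O(p)$ of [LDM] implies ours by the Cauchy–Schwarz inequality.

### 3.2. Misspecified Bayesian model

Here $X$ is deterministic. Random designs are covered by conditioning on $X$.

**Theorem 3.2.** *Let Assumptions 2.1–2.3 hold. Suppose that $\|Aq-\lambda_pq\|\to0$, where $\lambda_p\to\lambda\in(-1,1)$. Let $\mu$ be symmetric, and let the $\beta_i^\star$ be i.i.d. from a symmetric law $\mu^\star$ with finite fourth moment. Define $\phi(s):=\mathbb E\psi_0'(d_0s+W)$ and*
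$$\upsilon:=\mathbb E\psi_0''(d_0\beta_1^\star+W),\qquad \varsigma^2:=\frac{\mathbb E\,\mathrm{Var}(\psi_0'(d_0\beta_1^\star+W)\mid\beta_1^\star)-\lambda\upsilon^2}{(1-\lambda\upsilon)^2}.$$

*(a) We have $\upsilon_p\xrightarrow{P}\upsilon>0$. Given $(y,X)$, each of*
$$q^\top\beta-q^\top u\qquad\text{and}\qquad q^\top\beta-\frac{q^\top\Psi'(c)}{1-\lambda_p\upsilon_p}$$
*converges in distribution to $\mathcal N\big(0,\upsilon/(1-\lambda\upsilon)\big)$.*

*(b) We have $\varsigma^2>0$, and*
$$\Big(\delta(y,X)-\frac1{1-\lambda\upsilon}\sum_iq_i\big(\phi(\beta_i^\star)-\lambda\upsilon\beta_i^\star\big)\Big)\;\Big|\;X,\beta^\star\xrightarrow{d}\mathcal N(0,\varsigma^2).$$

**Remark 3.1.** For the second centering in (a), and for (b), [LDM] also assume that $\sqrt{p\alpha_p}\,\|Aq-\lambda_pq\|\to0$. For (b) they further assume that $\sum_i(d_i-d_0)^2\to0$. Neither condition is needed here.

## 4. Application: coverage of credible intervals

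Let $\Phi$ be the standard normal distribution function. Fix $\alpha\in(0,1)$ and put $c_{\alpha/2}:=\Phi^{-1}(1-\alpha/2)$. By Theorem 3.2(a), the interval
$$\mathcal I:=\Big[q^\top u\pm c_{\alpha/2}\sqrt{\upsilon_p/(1-\lambda_p\upsilon_p)}\Big]$$
proposed in [LDM] has posterior mass tending to $1-\alpha$.

**Theorem 4.1.** *In the setting of Theorem 3.2, put*
$$\tau^2:=\frac{\mathrm{Var}\big(\beta_1^\star-\psi_0'(d_0\beta_1^\star+W)\big)-\lambda\upsilon^2}{(1-\lambda\upsilon)^2}.$$

*(a) We have $\tau^2>0$ and $q^\top(u-\beta^\star)\mid X\xrightarrow{d}\mathcal N(0,\tau^2)$.*

*(b) We have*
$$\mathbb P(q^\top\beta^\star\in\mathcal I\mid X)\to2\Phi\Big(c_{\alpha/2}\sqrt{\frac{\upsilon}{(1-\lambda\upsilon)\tau^2}}\Big)-1 .$$
*The limit equals $1-\alpha$ if $\mu^\star=\mu$.*

In [LDM] the limit is written as $1-2\Phi(\cdot)$. The two forms agree when their $\Phi$ is read as the upper tail.

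## 5. Proof overview

The proof has three ingredients.

*The posterior mean nearly solves the Mean-Field equation.* Conditioning on all coordinates but one gives $m(h)=\mathbb E_{\nu_h}\Psi'(h+A\beta)$. To move the expectation inside $\Psi'$, we need a bound on $K:=\sup_h\|\mathrm{Cov}_{\nu_h}(\beta)\|$. Since $K$ is a supremum over all fields, it also controls fourth moments. This leads to the closed inequality $K\le1+\rho K+4\eta_pK^{3/2}$. As the interaction is switched on continuously, this inequality keeps $K$ bounded.

*So does an explicit vector.* We couple $c$ to a vector $\xi$ whose coordinates are independent given $(X,\beta^\star)$, in such a way that $f=c-\xi$ is small in $\ell_4$. Try $x=\Psi'(\xi+z)\approx a+Bz$ in (2.2), where $a=\Psi'(\xi)$ and $B\approx\Psi''(\xi)$. The equation becomes
$$z\approx f+Aa+ABz.$$
For the white noise design the last term can be dropped. In the Bayesian model, $B$ can be replaced by its mean $\upsilon I$. In both cases $\delta(y,X)$ turns out to be a sum of conditionally independent variables, up to $o_P(1)$.

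*Means determine the law.* The derivative of $t\mapsto\log\mathbb E_{\nu_c}e^{tq^\top\beta}$ is $q^\top m(c+tq)$. The first two steps apply equally to the field $c+tq$, and they show that this derivative is asymptotically affine in $t$. This gives the posterior CLT.

Several of these ideas have earlier sources. The splitting $\Sigma=D-A$, the linearization of (2.2) with an $\ell_4$ remainder, and the comparison of $c$ with an independent field all appear in Lee, Deb and Mukherjee (2025a, 2025b). There the comparison is made through moments, whereas we use a coupling. The conditional mean identity goes back to Callen (1963). Chatterjee (2007) and Jain, Koehler and Risteski (2019) use it to derive approximate Mean-Field equations. Perturbing the field is a classical route to a CLT (Ellis, 1985), and it underlies the linear response method of Giordano, Broderick and Jordan (2015).

Covariance bounds that hold for all fields are used to prove concentration by Eldan and Shamir (2022). For Ising models such bounds are known when the spectrum of $A$ has width less than one (Bauerschmidt and Bodineau, 2019; Eldan, Koehler and Zeitouni, 2022), and Mikulincer and Sohn (2025) treat a single negative outlier. Assumption 2.1 allows any width below two, so we argue directly from the smallness of $\eta_p$. A related continuity argument, for spectral gaps of spin glasses, appears in Adhikari, Brennecke, Xu and Yau (2022).

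## 6. Discussion

The three main theorems of [LDM] thus follow from the stability of one fixed point equation. Our argument gives their limit statements in full. It does not reproduce the finite-sample Kolmogorov–Smirnov bounds of the companion paper, because it passes through moment generating functions. It also keeps the condition $p=o(n^{2/3})$ and the compact support of $\mu$. Relaxing the former would require keeping the quadratic terms that we discard through (2.1).

# Appendix

Appendix A derives the theorems from two lemmas, which are proved in Appendix B. Appendix C proves Proposition 2.1, using only the definitions of Section 2 and (2.1).

## A. Proof of results in Sections 3 and 4

### A.1. Preliminaries

We use the following standard results.

- **Lyapunov's CLT.** If $U_1,\dots,U_p$ are independent and centered, $\sum_i\mathbb EU_i^2\to s^2$ and $\sum_i\mathbb E|U_i|^3\to0$, then $\sum_iU_i\xrightarrow{d}\mathcal N(0,s^2)$.
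- **Continuity theorem** (Curtiss, 1942). If a sequence of moment generating functions converges at every $t\in\mathbb R$ to $e^{s^2t^2/2}$, then the laws converge weakly to $\mathcal N(0,s^2)$.
- **Sample covariance bound** (Vershynin, 2018, Theorem 4.6.1). For $X$ as in Theorem 3.1, $\|X^\top X-I\|=O_P(\sqrt{p/n})$.

We apply the first two to conditional laws by passing to subsequences along which the hypotheses hold almost surely. We also use the bound
$$\mathbb E\Big(\sum_kU_k\Big)^4\le3\Big(\sum_k(\mathbb EU_k^4)^{1/2}\Big)^2\tag{A.1}$$
for independent centered $U_k$, which follows by expanding the fourth power.

### A.2. Notation and common lemmas

All the quantities in the theorems depend on $y$ only through $c$, and $c\mid X,\beta^\star\sim\mathcal N(\Sigma\beta^\star,\Sigma)$. We may therefore assume that $c=\Sigma\beta^\star+\Sigma^{1/2}g$, where $g\sim\mathcal N(0,I_p)$ is independent of $(X,\beta^\star)$. With the symmetric matrix $N:=\Sigma^{1/2}-D^{1/2}$, this reads
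$$c=\xi+f,\qquad \xi:=D\beta^\star+D^{1/2}g,\qquad f:=-A\beta^\star+Ng .$$
Let $\xi_i^0:=d_0\beta_i^\star+\sqrt{d_0}\,g_i$, and define
$$a_i:=\psi_i'(\xi_i),\qquad a_i^0:=\psi_0'(\xi_i^0),\qquad b_i:=\psi_0''(\xi_i^0),\qquad B:=\mathrm{Diag}(b_1,\dots,b_p).$$
Note that $a^0$ and $B$ do not depend on $X$.

The mean and variance of the law proportional to $e^{\theta s-ds^2/2}\mu(ds)$ are Lipschitz in $(\theta,d)$, because the partial derivatives of its moments are covariances of functions bounded by $1$. Also $|\sqrt{d_i}-\sqrt{d_0}|\le|d_i-d_0|/\sqrt{d_0}$. Hence
$$|a_i-a_i^0|+|\psi_i''(\xi_i)-b_i|\lesssim\Delta_i:=|d_i-d_0|\,(1+|\beta_i^\star|+|g_i|).\tag{A.2}$$

The first lemma reduces both models to the choice of one vector $z$.

**Lemma A.1.** *Suppose that $\mathbb P(\|A\|\le\rho)\to1$ for some $\rho<1$, that $\eta_p=o_P(1)$, and that $\|\Delta\|=O_P(1)$. Let $\upsilon\in(0,1]$ and $\lambda\in(-1,1)$ be constants, and let $z$ be a random vector, such that*

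*(i) $q^\top Bq=\upsilon+o_P(1)$ and $\|ABq-\lambda\upsilon q\|=o_P(1)$;*

*(ii) $\|f\|_4+\|z\|_4=o_P(1)$;*

*(iii) $\|f+Aa+ABz-z\|=o_P(1)$.*

*Then $\upsilon_p\xrightarrow{P}\upsilon$ and $q^\top(\beta-u)\mid y,X\xrightarrow{d}\mathcal N(0,\upsilon/(1-\lambda\upsilon))$. Moreover,*
$$\delta(y,X)=q^\top u+o_P(1)=q^\top(a+Bz)+o_P(1),\tag{A.3}$$
$$q^\top\Psi'(c)=q^\top(a+Bf)+o_P(1).\tag{A.4}$$

The second lemma is a routine moment computation.

**Lemma A.2.** *Let $(x_i,\omega_i)$, $1\le i\le p$, be independent pairs of centered variables with $\mathbb Ex_i^4\lesssim1$ and $|\omega_i|\le1$. Put $\Omega:=\mathrm{Diag}(\omega_1,\dots,\omega_p)$. Let $w$ be a deterministic vector, and let $L$ be a deterministic $p\times p$ matrix whose rows have squared length at most $\ell$. Then*
$$\mathbb E\|Lx\|_4^4\lesssim p\ell^2,\qquad \mathbb E[w^\top\Omega Lx]=\sum_iw_iL_{ii}\,\mathbb E[\omega_ix_i],\qquad \mathrm{Var}(w^\top\Omega Lx)\lesssim\ell\|w\|^2 .$$

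### A.3. CLTs under the white noise design

*Proof of Theorem 3.1.* Put $\gamma:=\|\Sigma-d_0I\|=O_P(\sqrt{p/n})$, so that $\sqrt p\,\gamma^2=o_P(1)$. Since $\|D-d_0I\|\le\gamma$, we have
$$\|A\|\le2\gamma,\qquad\alpha_p\le4\gamma^2,\qquad\|N\|\le\|\Sigma^{1/2}-\sqrt{d_0}I\|+\|D^{1/2}-\sqrt{d_0}I\|\le2\gamma/\sqrt{d_0}.$$
Also $\mathbb E(d_i-d_0)^2\lesssim1/n$, so conditioning on $(\beta^\star,g)$ gives $\|\Delta\|^2=O_P(p/n)$.

We apply Lemma A.1 with $\lambda=0$ and $z:=f+Aa$. Given $\beta^\star$, the sum $q^\top Bq$ has mean $\upsilon+o_P(1)$ and variance at most $\|q\|_\infty^2$. Together with $\|ABq\|\le2\gamma$, this gives (i). Condition (iii) holds because
$$\|ABz\|\lesssim\gamma^2(\|\beta^\star\|+\|g\|+\|a\|)=o_P(1).$$

Call a random vector $\zeta$ *negligible* if $\|\zeta\|_4+|q^\top B\zeta|=o_P(1)$. We claim that $f$ and $z$ are negligible, which includes (ii). Both are signed sums of the following vectors.

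- *The vector $A(a-a^0)$.* Its Euclidean norm is $o_P(1)$ by (A.2), so it is negligible.

- *The vectors $A\beta^\star$ and $Aa^0$.* Let $Z_k$ be the $k$th row of $\sqrt nX$. For deterministic $w$ and $x$,
$$w^\top Ax=-\frac{d_0}n\sum_{k=1}^n\Big[(w^\top Z_k)(x^\top Z_k)-\sum_iw_ix_iZ_{ki}^2\Big].$$
The summands are independent and centered. By sub-Gaussianity, each has $L^4$ norm $\lesssim\|w\|\|x\|$. So (A.1) gives $\mathbb E(w^\top Ax)^4\lesssim\|w\|^4\|x\|^4/n^2$. Now condition on $(\beta^\star,g)$, take $x\in\{\beta^\star,a^0\}$, and take $w=e_i$ or $w=Bq$. This yields $\|Ax\|_4^4=O_P(p^3/n^2)$ and $(q^\top BAx)^4=O_P(p^2/n^2)$.

- *The vector $Ng$.* Condition on $(X,\beta^\star)$, and put $\bar B:=\mathbb E[B\mid\beta^\star]$. The variable $q^\top\bar BNg$ is centered with variance $\lesssim\gamma^2$. By Lemma A.2, $\|Ng\|_4^4$ has mean $\lesssim p\gamma^4$. By the same lemma, $q^\top(B-\bar B)Ng$ has variance $\lesssim\gamma^2$, and its mean is at most $\sqrt p\max_i|N_{ii}|$ in absolute value. Comparing diagonals in $\Sigma=(D^{1/2}+N)^2$ gives $2\sqrt{d_i}\,N_{ii}=-\|Ne_i\|^2$. Hence $\sqrt p\max_i|N_{ii}|\lesssim\sqrt p\,\gamma^2=o_P(1)$ on the event $\gamma\le d_0/2$, whose probability tends to one.

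This proves the claim, so Lemma A.1 applies. By (A.2)–(A.4), each of $\delta(y,X)$, $q^\top u$ and $q^\top\Psi'(c)$ equals $q^\top a^0+o_P(1)$. Part (a) follows. Given $(X,\beta^\star)$, the $a_i^0$ are independent and bounded, and $\sum_i|q_i|^3\le\|q\|_\infty\to0$. Lyapunov's CLT gives part (b). ∎

### A.4. CLTs under the misspecified Bayesian model

*Proof of Theorem 3.2.* Since $0<\psi_0''\le1$, we have $\upsilon\in(0,1]$. Assumption 2.3 gives $\mathbb E\|\Delta\|^2=O(1)$. We apply Lemma A.1 with
$$z:=R(f+Aa),\qquad R:=(I-\upsilon A)^{-1},$$
where $\|R\|\le1/(1-\rho)$. Put $\Omega:=B-\upsilon I$, whose diagonal entries are i.i.d. and centered. The definition of $z$ gives the identities
$$f+Aa+ABz-z=A\Omega z,\qquad a+\upsilon z=R(a+\upsilon f).\tag{A.5}$$

**Step 1: the hypotheses of Lemma A.1.** We have $\mathbb E(q^\top\Omega q)^2\le\|q\|_\infty^2$ and $\mathbb E\|A\Omega q\|^2\le\sum_jq_j^2\|Ae_j\|^2\le\alpha_p$. Since $\|Aq-\lambda q\|\to0$, condition (i) follows.

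Next, $R$ commutes with $A$ and $R=I+\upsilon AR$, so
$$f=-A\beta^\star+Ng,\qquad z=ARa-AR\beta^\star+(N+\upsilon ARN)g .$$
Every coefficient matrix here has rows of squared length $\lesssim\alpha_p$. For $N$, the spectral theorem and the bound $|\sqrt s-\sqrt{d_i}|\le|s-d_i|/\sqrt{d_i}$ for $s\ge0$ give
$$\|Ne_i\|^2=\|(\Sigma^{1/2}-\sqrt{d_i}I)e_i\|^2\le\|(\Sigma-d_iI)e_i\|^2/d_i\le\alpha_p/d_i .$$
The remaining matrices have the form $AM$ with $\|M\|=O(1)$, since $\|N\|\le\|\Sigma\|^{1/2}+\|D\|^{1/2}=O(1)$. The rows of $AM$ have squared length at most $\alpha_p\|M\|^2$.

Since $\mu$ is symmetric, every $\psi_i$ is even. Changing the sign of $(\beta_i^\star,g_i)$ preserves its law, changes the signs of $a_i$ and $a_i^0$, and fixes $b_i$. So for each $x\in\{a,\beta^\star,g\}$ we have $\mathbb Ex_i=\mathbb E[\Omega_{ii}x_i]=0$. Lemma A.2, applied term by term, now shows that for $\zeta\in\{f,z\}$ and deterministic $w$,
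$$\mathbb E\|\zeta\|_4^4\lesssim\eta_p^2,\qquad \mathbb E(w^\top\Omega\zeta)^2\lesssim\alpha_p\|w\|^2.\tag{A.6}$$
The first bound gives (ii). Summing the second over the rows $w$ of $A$ gives $\mathbb E\|A\Omega z\|^2\lesssim\eta_p^2$, which is (iii) by (A.5). So Lemma A.1 applies. It proves part (a), except for the second centering.

**Step 2: the explicit centering.** By (A.6) with $w=q$, we may replace $B$ by $\upsilon I$ in (A.3) and (A.4). With (A.5), this gives
$$q^\top u=(Rq)^\top(a+\upsilon f)+o_P(1),\qquad q^\top\Psi'(c)=q^\top(a+\upsilon f)+o_P(1).$$
Each of $a,\beta^\star,g$ has independent centered coordinates with bounded variances, and $\|A\|+\|N\|=O(1)$. Therefore $\mathbb E(w^\top(a+\upsilon f))^2\lesssim\|w\|^2$ for deterministic $w$. The choice
$$w=(1-\lambda\upsilon)Rq-q=\upsilon R(Aq-\lambda q)$$
has $\|w\|\to0$, and so
$$(1-\lambda\upsilon)\,q^\top u=q^\top(a+\upsilon f)+o_P(1)=q^\top\Psi'(c)+o_P(1).\tag{A.7}$$
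The choice $w=q$ shows that these quantities are $O_P(1)$. Since $\lambda_p\upsilon_p\xrightarrow{P}\lambda\upsilon<1$, the two centerings in (a) differ by $o_P(1)$. This completes part (a).

**Step 3: a sum of independent variables.** We have $\|(D-d_0I)q\|^2\le\|q\|_\infty^2\sum_i(d_i-d_0)^2\to0$. Hence $\|\Sigma q-(d_0-\lambda)q\|\to0$, and in particular $d_0-\lambda\ge0$. For positive semidefinite $M$ and $s\ge0$, the inequality $(\sqrt r-\sqrt s)^2\le|r-s|$ and the spectral theorem give
$$\|(M^{1/2}-\sqrt sI)q\|^2\le\|(M-sI)q\| .$$
Applying this to $\Sigma$ and to $D$, we obtain
$$\|Nq-\kappa q\|\to0,\qquad\kappa:=\sqrt{d_0-\lambda}-\sqrt{d_0}.$$
Therefore $q^\top f=-\lambda q^\top\beta^\star+\kappa q^\top g+o_P(1)$. The variables $a_i-a_i^0$ are independent and centered, so (A.2) gives $\mathbb E(q^\top(a-a^0))^2\lesssim\|q\|_\infty^2\to0$. Substituting into (A.7), we find
$$(1-\lambda\upsilon)\,q^\top u=\sum_iq_i(Y_i-\lambda\upsilon\beta_i^\star)+o_P(1),\qquad Y_i:=a_i^0+\kappa\upsilon g_i.\tag{A.8}$$
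By (A.3), the same expansion holds with $\delta(y,X)$ in place of $q^\top u$.

Given $\beta^\star$, the $Y_i$ are independent, with means $\phi(\beta_i^\star)$ and uniformly bounded third absolute moments. Their conditional variances are i.i.d. and bounded, so Chebyshev's inequality gives $\sum_iq_i^2\,\mathrm{Var}(Y_i\mid\beta_i^\star)\xrightarrow{P}\mathbb E\,\mathrm{Var}(Y_1\mid\beta_1^\star)$. Gaussian integration by parts gives $\mathbb E[a_1^0g_1]=\sqrt{d_0}\,\upsilon$. Since $2\kappa\sqrt{d_0}+\kappa^2=-\lambda$, it follows that
$$2\kappa\upsilon\,\mathbb E[a_1^0g_1]+\kappa^2\upsilon^2=-\lambda\upsilon^2.\tag{A.9}$$
Thus
$$\mathbb E\,\mathrm{Var}(Y_1\mid\beta_1^\star)=\mathbb E\,\mathrm{Var}(a_1^0\mid\beta_1^\star)-\lambda\upsilon^2=(1-\lambda\upsilon)^2\varsigma^2 .$$
The function $\psi_0'$ is bounded and strictly increasing, so it is not affine. Hence, for each value of $\beta_1^\star$, the variable $Y_1$ is a nonconstant continuous function of $g_1$, and $\varsigma^2>0$. Lyapunov's CLT applied to (A.8) gives part (b). ∎

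### A.5. Coverage of credible intervals

*Proof of Theorem 4.1.* By (A.8),
$$(1-\lambda\upsilon)\,q^\top(u-\beta^\star)=\sum_iq_i(Y_i-\beta_i^\star)+o_P(1).$$
The variables $Y_i-\beta_i^\star$ are i.i.d. and centered, with finite third absolute moment. By (A.9), their variance is $\mathrm{Var}(a_1^0-\beta_1^\star)-\lambda\upsilon^2=(1-\lambda\upsilon)^2\tau^2$. The law of total variance gives $\tau^2\ge\varsigma^2>0$. Lyapunov's CLT proves (a), and Slutsky's theorem gives the limit in (b).

For $\mu^\star=\mu$ we argue as in [LDM]. By Bayes' rule, $a_1^0$ and $b_1$ are then the mean and variance of $\beta_1^\star$ given $\xi_1^0$. Hence $\mathrm{Var}(a_1^0-\beta_1^\star)=\mathbb Eb_1=\upsilon$. So $\tau^2=\upsilon/(1-\lambda\upsilon)$, and the limit is $1-\alpha$. ∎

## B. Proof of the lemmas from Appendix A

*Proof of Lemma A.1.* By (2.1), (A.2) and $\|x\|_\infty\le\|x\|_4$, every $x\in\mathbb R^p$ satisfies
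$$\|\Psi'(\xi+x)-a-Bx\|\lesssim\|x\|_4^2+\|\Delta\|\,\|x\|_4.\tag{B.1}$$
Taking $x=f$ gives (A.4). Similarly $|\psi_i''(c_i)-b_i|\lesssim|f_i|+\Delta_i$, so $|\upsilon_p-q^\top Bq|\lesssim\|f\|_4+\|q\|_\infty\|\Delta\|$. Thus $\upsilon_p\xrightarrow{P}\upsilon$.

For $t\in\mathbb R$, put
$$z_t:=z+\frac{tq}{1-\lambda\upsilon},\qquad x_t:=a+Bz_t .$$
In the inequalities below, $o_P(1)$ stands for variables that do not depend on $t$. Since $\|q\|_4^2\le\|q\|_\infty\to0$, condition (ii) and (B.1) give $\|x_t-\Psi'(\xi+z_t)\|\le(1+t^2)\,o_P(1)$. Moreover,
$$(c+tq+Ax_t)-(\xi+z_t)=(f+Aa+ABz-z)+\frac{t}{1-\lambda\upsilon}(ABq-\lambda\upsilon q).$$
By (i), (iii) and the Lipschitz bound in (2.1), it follows that
$$\|x_t-\Psi'(c+tq+Ax_t)\|\le(1+t^2)\,o_P(1).$$
The hypotheses of Proposition 2.1 hold with probability tending to one. Using it with $(h,x)=(c+tq,x_t)$ and with $(h,x)=(c,u)$, we get
$$\|m(c+tq)-x_t\|\le(1+t^2)\,o_P(1),\qquad\|m(c)-u\|=o_P(1).$$
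At $t=0$ this proves (A.3).

Finally, $q^\top(x_t-x_0)=t\,q^\top Bq/(1-\lambda\upsilon)$, and
$$\log\mathbb E_{\nu_c}e^{tq^\top(\beta-u)}=\int_0^tq^\top\big(m(c+sq)-u\big)\,ds .$$
Combining these with the previous display and (i) gives
$$\Big|\log\mathbb E_{\nu_c}e^{tq^\top(\beta-u)}-\frac{\upsilon t^2}{2(1-\lambda\upsilon)}\Big|\le(1+|t|^3)\,o_P(1).$$
The continuity theorem completes the proof. ∎

*Proof of Lemma A.2.* The first bound is (A.1), applied to each coordinate of $Lx$. Next write $w^\top\Omega Lx=\sum_{i,j}w_iL_{ij}\,\omega_ix_j$. The terms with $i\ne j$ are centered, which gives the mean. The products $\omega_ix_j$ and $\omega_kx_l$ are uncorrelated unless $\{i,j\}=\{k,l\}$. Hence the variance is $\lesssim\sum_{i,j}w_i^2L_{ij}^2\le\ell\|w\|^2$. ∎

## C. Proof of Proposition 2.1

Let $K:=\sup_h\|\mathrm{Cov}_{\nu_h}(\beta)\|$, so that $0<K\le p$. Fix $h$, let $\mathbb E$ denote expectation under $\nu_h$, and write $m:=m(h)$ and $\bar\beta:=\beta-m$.

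**Step 1: $K$ controls fourth moments.** For $w\in\mathbb R^p$, the function $t\mapsto\log\mathbb Ee^{tw^\top\bar\beta}$ and its derivative vanish at $0$. Its second derivative is $\mathrm{Var}_{\nu_{h+tw}}(w^\top\beta)\le K\|w\|^2$. Thus $\mathbb E\cosh(w^\top\bar\beta)\le e^{1/2}$ when $K\|w\|^2=1$. Since $s^4\le24(\cosh s-1)$ and $24(e^{1/2}-1)<16$, scaling gives
$$\mathbb E(w^\top\bar\beta)^4\le16K^2\|w\|^4\qquad\text{for all }w .$$
Put $H:=\Psi''(h+Am)$, so that $\|H\|\le1$, and define the remainder $r$ by
$$\Psi'(h+A\beta)=\Psi'(h+Am)+HA\bar\beta+r.\tag{C.1}$$
By (2.1) and the fourth moment bound for the rows of $A$,
$$\mathbb E\|r\|^2\le\mathbb E\|A\bar\beta\|_4^4\le16K^2\eta_p^2.\tag{C.2}$$

**Step 2: an inequality for $K$.** Because $A$ has zero diagonal, the $i$th coordinate of $\Psi'(h+A\beta)$ is the conditional mean of $\beta_i$ given the other coordinates. Consequently
$$V:=\mathbb E\big[(\beta-\Psi'(h+A\beta))\,\bar\beta^\top\big]$$
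is a diagonal matrix. Its diagonal entries are expected conditional variances, which lie in $[0,1]$. Substituting (C.1) and writing $C:=\mathrm{Cov}_{\nu_h}(\beta)$, we get
$$C=V+HAC+\mathbb E[r\bar\beta^\top].$$
By Cauchy–Schwarz and (C.2), the last term has norm at most $4K\eta_p\sqrt K$. Taking norms, and then the supremum over $h$, gives
$$(1-\rho)K\le1+4\eta_pK^{3/2}.\tag{C.3}$$

**Step 3: continuity.** The value $K_*:=2/(1-\rho)$ violates (C.3): the left side is $2$, while the right side is at most $1+8\sqrt2/12<2$. For $s\in[0,1]$, define $K(s)$ in the same way as $K$, with $sA$ in place of $A$. Steps 1 and 2 apply to $sA$, so $K(s)$ satisfies (C.3) and never equals $K_*$. By independence, $K(0)\le1<K_*$.

Since $|\beta^\top A\beta|\le p$ on $[-1,1]^p$, the densities for $s$ and $s'$ differ by a factor of at most $e^{p|s-s'|}$, uniformly in $h$. The formula $\mathrm{Var}(U)=\min_\theta\mathbb E(U-\theta)^2$ then gives $K(s)\le e^{p|s-s'|}K(s')$. So $K(\cdot)$ is continuous, and therefore $K=K(1)<K_*$. This is the first claim.

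**Step 4: the mean.** By the tower property, $m=\mathbb E\Psi'(h+A\beta)$. Taking expectations in (C.1) and using (C.2), we obtain
$$\|m-\Psi'(h+Am)\|=\|\mathbb Er\|\le4K\eta_p\le\frac{8\eta_p}{1-\rho}.$$
For any $x$, the triangle inequality and (2.1) now give
$$\|m-x\|\le\frac{8\eta_p}{1-\rho}+\rho\|m-x\|+\|\Psi'(h+Ax)-x\| .$$
Rearranging proves the second claim. ∎
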